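# Implicit Acceleration of Gradient Descent in Overparameterized $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine when depth accelerates gradient descent on linear regression with the $\ell_p$ loss, $p\ge2$. We consider problems on which reaching error $\epsilon$ requires a predictor of norm $\epsilon^{-\alpha}$. Gradient flow on an $N$-layer linear network reaches this error in time $\epsilon^{-(p+2\alpha/N)}$, so depth appears to help for every $p$. We show that the optimal iteration exponent of stable gradient descent is instead $\max\{p+2\alpha/N,\ 2+2\alpha\}$. Depth therefore improves the exponent if and only if $p>2$, as Arora, Cohen and Hazan suggested in 2018. For $p=2$ we also remove the stability assumption. Almost surely, no constant step size beats the one-layer exponent, either for gradient descent from a random balanced initialization or for stochastic gradient descent on Gaussian inputs from any initialization.

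## 1 Introduction

Writing a linear predictor as a product of matrices adds no expressive power, but it changes the training dynamics. Arora et al. (2018) found that it can make training faster and called this *implicit acceleration*. In their experiments, depth helped for $\ell_4$ regression and did not help for $\ell_2$ regression. They supported the first observation with a two-coordinate example (see also Cohen & Razin, 2024) and identified $p>2$ as the regime of acceleration.

Tarmoun et al. (2021) pointed out that this threshold had no theory behind it. They also showed that two-layer gradient flow can be accelerated at $p=2$, by an amount that depends on a conserved *imbalance* between the layers. Imbalance has since given exponential rates for the flow and for small steps (Min et al., 2021; Xu et al., 2023; Zhang & Peyré, 2026). On ill-conditioned problems with power-law spectra, even the exponent of the learning curve changes. Bordelon et al. (2025) predicted a better exponent for two layers at $p=2$, and Watanabe et al. (2026) proved that the exponent of gradient flow improves with every added layer.

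These results seem to contradict the threshold. However, a flow can be sped up by rescaling time, and the stable step size depends on depth (Saxe et al., 2014). The question is therefore about iteration counts. A small-step analysis cannot settle it, because gradient descent often keeps making progress at the *edge of stability* (Cohen et al., 2021), where neither the descent lemma nor the conservation law applies.

Table 1: Effect of depth on the convergence exponent.

| | $p=2$ | $p>2$ |
|---|---|---|
| Gradient flow | Improves (Bordelon et al., 2025; Watanabe et al., 2026) | Improves (this work) |
| Stable gradient descent | No gain (this work) | Improves, exact exponent (this work) |
| Arbitrary constant step | No gain in the settings of Theorem 2 (this work) | Optimal exponent not determined |

In this paper we prove that the threshold is correct on the same power-law problems on which the flow is accelerated. Depth multiplies the effective step size by a power of the growing predictor norm. For $p>2$ the curvature of the loss decays, which leaves room for this growth. For $p=2$ it does not. Our contributions are as follows.

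1. In Section 2, we obtain the rate of gradient flow for all $p\ge2$ and all depths and widths, without small or balanced initialization.
2. In Section 3, we find the optimal exponent of stable gradient descent. It is better than the one-layer exponent exactly when $p>2$.
3. In Section 4, we show for $p=2$ that large steps, oscillations and loss spikes do not recover the acceleration of the flow.

## 2 Gradient Flow Dynamics for $\ell_p$ Regression

**Regression model.** Let $\mathcal H$ be the space of square-summable sequences, with basis $(\phi_i)$. The input $x\in\mathcal H$ has second moment $H=\mathrm{diag}(h_i)$, where $h_1\ge h_2\ge\dots>0$ and $\sum_i h_i<\infty$. Write $\|z\|_H^2=\sum_i h_iz_i^2$. The label is $y=\langle w^*,x\rangle$ for a sequence $w^*$ with $\|w^*\|_H<\infty$. For $p\ge 2$, the error and the loss are
$$e(w)=\big(\mathbb E|\langle w,x\rangle-y|^p\big)^{1/p},\qquad f(w)=\tfrac1p\,e(w)^p. \tag{1}$$
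The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on time or on the accuracy $\epsilon$. We assume the following throughout.

**Definition 1 (Task of difficulty $\alpha$).** *The task has difficulty $\alpha>0$ if $\|\langle z,x\rangle\|_{L^p}\lesssim\|z\|_H$ for all $z$, and*
$$\sum_{i:\,h_i\le\lambda}h_i(w_i^*)^2\asymp\lambda^{1/(1+\alpha)}\qquad(0<\lambda\le1). \tag{2}$$

The moment condition always holds for $p=2$, and it holds for Gaussian inputs at every $p$. Condition (2) is the "hard task" regime of the papers above. For example, it holds for $h_i=i^{-a}$ and $w_i^*=i^{-b}$ when $a>1$, $b<1/2$ and $a+2b>1$.

**Lemma 1 (Cost of accuracy).** *We have $|\langle\nabla f(w),z\rangle|\lesssim e(w)^{p-1}\|z\|_H$ and $\|\nabla^2f(w)\|\asymp e(w)^{p-2}$. Moreover:*

*(a) For each $\epsilon>0$ there is $\bar w$ with $e(\bar w)\le\epsilon$ and $\|\bar w\|\lesssim\epsilon^{-\alpha}$.*

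*(b) There is $c_0>0$ and, for each $\epsilon\in(0,1]$, a vector $z_\epsilon$ such that, for all $w$,*
$$\|z_\epsilon\|\lesssim\epsilon^{\alpha},\qquad\|z_\epsilon\|_H\lesssim\epsilon^{1+2\alpha},\qquad|\langle z_\epsilon,w\rangle-1|\le\frac{e(w)}{2c_0\epsilon}.$$

*(c) The error never vanishes on $\mathcal H$. If $e_0<e(0)$, then $\|w\|\gtrsim e(w)^{-\alpha}$ on the set $\{e(w)\le e_0\}$.*

**Overparameterized model.** Let $w=W_1W_2\cdots W_N$, where $W_1:\mathbb R^{k}\to\mathcal H$, the hidden widths are finite and arbitrary, and $W_N$ is a column. We train $\theta=(W_1,\dots,W_N)$ on $\mathcal L(\theta)=f(w)$. Put
$$a=W_2\cdots W_N\in\mathbb R^k,\qquad g=\nabla f(w),\qquad\text{so that}\qquad\nabla_{W_1}\mathcal L=ga^T.$$
For $N=1$ we set $a=1$.

**Conservation law.** Gradient flow conserves the imbalances $\mathcal Q_l=W_l^TW_l-W_{l+1}W_{l+1}^T$ (Arora et al., 2018; Du et al., 2018). We only need them to stay bounded. The next lemma is a version of the approximate balancedness estimates of Arora et al. (2019). Both lemmas are proved in Appendix A.

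**Lemma 2 (Layer norms).** *If all $\|\mathcal Q_l\|\lesssim1$ and $\|w\|\gtrsim1$, then $\|W_l\|_F\asymp\|w\|^{1/N}$ for all $l$, and $|a|\asymp\|w\|^{1-1/N}$.*

Two exponents govern what follows:
$$\nu=p+\frac{2\alpha}N,\qquad\chi=\max\{\nu,\ 2+2\alpha\}. \tag{3}$$

**Proposition 1 (Rate of gradient flow).** *From any initialization with $e(w_0)<e(0)$, the flow $\dot\theta=-\nabla\mathcal L(\theta)$ satisfies $e(w(\tau))\asymp(1+\tau)^{-1/\nu}$.*

The hypothesis says that the initial predictor beats the zero predictor. It is the single-output margin condition of Arora et al. (2019). For $p=2$, the exponent is the one that Watanabe et al. (2026) obtained for wide random networks. The proof is in Appendix B.

## 3 Gradient Descent Dynamics with Stable Step Sizes

We now consider gradient descent,
$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t),\qquad \eta_t>0. \tag{4}$$
Write $e_t$, $f_t$, $g_t$, $a_t$ for the values at step $t$, and let $\tau_t=\sum_{j<t}\eta_j$. Let $\Lambda_t$ be the *sharpness*, the largest eigenvalue of $\nabla^2\mathcal L(\theta_t)$.

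**Definition 2 (Exponent and stability).** *The exponent of a run is*
$$\gamma_*=\liminf_{t\to\infty}\frac{\log(1/e_t)}{\log t}.$$
*A run is stable if $\eta_t\Lambda_t$ is bounded and, for some $c>0$ and all large $t$,*
$$f_t-f_{t+1}\ge c\,\eta_t\|\nabla\mathcal L(\theta_t)\|^2. \tag{5}$$

Our first theorem gives step sizes for which gradient descent keeps the rate of the flow (proof in Appendix B).

**Theorem 1 (Implicit acceleration of gradient descent).** *Fix an initialization with $e(w_0)<e(0)$. There is $\eta_*>0$ such that, if*
$$\eta_t\le\eta_*(1+\tau_t)^{1-\chi/\nu}\qquad\text{for all }t<T, \tag{6}$$
*then $e_T\asymp(1+\tau_T)^{-1/\nu}$, with constants independent of the steps. In particular, for $\eta\le\eta_*$ the steps $\eta_t=\eta(1+\tau_t)^{1-\chi/\nu}$ give a stable run with*
$$e_t\asymp(1+\eta t)^{-1/\chi}.$$
*These steps are constant if $p-2\ge2\alpha(1-1/N)$. Otherwise they decay like $t^{-(1-\nu/\chi)}$.*

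**Lower bounds.** The next inequality holds for every network, initialization and choice of steps. It says that fast learning forces the vector $a_T$ to be large.

**Lemma 3 (Fast learning needs large outer layers).** *If $e_T\le c_0\epsilon$ and $\epsilon\le1$, then*
$$|a_T|^{-2}\lesssim\epsilon^{2\alpha}\Big[1+\sum_{t<T}\eta_t(\epsilon+e_t)e_t^{p-1}+\sum_{t<T}\eta_t^2|a_t|^2\|g_t\|^2\Big]. \tag{7}$$

**Proposition 2 (Limits on the exponent).** *The following hold for every initialization.*

*(i) If $N=1$ and the steps are bounded, then $\gamma_*\le1/(p+2\alpha)$.*

*(ii) If $\eta_t\lesssim t^{-\vartheta}$ and (5) holds, then $\gamma_*\le(1-\vartheta)_+/\nu$.*

*(iii) If $\eta_t\asymp t^{-\vartheta}$ with $0\le\vartheta<1-p/(2+2\alpha)$, and $\eta_t\Lambda_t\le t^{o(1)}$, then $\gamma_*\le1/(2+2\alpha)$.*

Part (i) needs no stability. Part (iii) needs no descent, so it covers the edge of stability $\eta_t\Lambda_t\approx2$. These statements and the following corollary are proved in Appendix C.

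**Corollary 1 (The threshold is $p=2$).** *Among stable runs with $\eta_t\asymp t^{-\vartheta}$ for some $\vartheta\ge0$, the best exponent at depth $N$ is*
$$\frac1{\max\{p+2\alpha/N,\ 2+2\alpha\}}.$$
*For every $N\ge2$ and $\alpha>0$, it exceeds the best exponent of the one-layer model with bounded steps if and only if $p>2$.*

Table 2: Cost of reaching error $\epsilon$ when $\alpha=1$.

| | $N=1$ | $N=2$ | $N=4$ |
|---|---|---|---|
| $p=2$, flow time | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-2.5}$ |
| $p=2$, iterations | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $p=4$, iterations with a constant step | $\epsilon^{-6}$ | $\epsilon^{-5}$ | $\epsilon^{-4.5}$ |

We make three remarks.

- Along the runs of Theorem 1, the sharpness is of order $e^{-2\alpha(1-1/N)}\cdot e^{p-2}$. The first factor comes from depth and the second from the loss. The maximum in (3) records which factor dominates.
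- If $2<p<2+2\alpha$, the benefit of depth saturates once $N\ge2\alpha/(2+2\alpha-p)$.
- For $p=2$ and a small constant step, (6) holds over a long window, and the learning curve shows the steeper slope of the flow. But (6) also gives $(1+\tau_t)^{\chi/\nu}\lesssim1+t$. The steep curve therefore stays above the one-layer power law, up to constants, and meets it when the window closes.

## 4 Gradient Descent Dynamics for $\ell_2$ Regression without Stability

Proposition 2 leaves open whether a run with very large sharpness can do better. We now exclude this for $p=2$, with no assumption on the trajectory.

**Definition 3 (Random balanced initialization).** *With one output, the equations $\mathcal Q_l=0$ force*
$$W_1=vq_1^T,\qquad W_l=u\,q_{l-1}q_l^T\quad(l\ge2),\qquad u=\|v\|,$$
*for unit vectors $q_l$ with $q_N=1$. The initialization is random balanced if the coordinates of $v$ are independent centered Gaussians with positive, summable variances.*

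**Stochastic gradients.** At each step, stochastic gradient descent draws $B$ fresh inputs $x^{(1)},\dots,x^{(B)}$. It replaces $g_t$ in the update of every layer by
$$\hat g_t=\frac1B\sum_{j=1}^B\langle w_t-w^*,x^{(j)}\rangle\,x^{(j)}.$$

**Theorem 2 (No implicit acceleration for $\ell_2$ regression).** *Let $p=2$, and fix any depth, any widths and any constant step $\eta>0$. Then $\gamma_*\le1/(2+2\alpha)$ almost surely in each of the following cases.*

*(a) Stochastic gradient descent with Gaussian inputs and any fixed batch size, from any initialization.*

*(b) Gradient descent from a random balanced initialization.*

*(c) Gradient descent with $N=2$ and independent centered Gaussian weights of positive, summable variances, provided that $H$ has an eigenvalue of multiplicity greater than $k$.*

Case (b) is the balanced setting of Arora et al. (2018), at any scale. Cases (a) and (c) allow imbalanced weights. The multiplicity condition in (c) holds for rotation-invariant kernels of infinite rank on spheres of dimension at least two.

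To compare with the flow, put $\beta=1/(1+\alpha)$. The squared loss of the flow decays as $\tau^{-\beta N/(1+\beta(N-1))}$. By Theorem 2, the squared loss of the iterates is not $O(t^{-\beta-\delta})$ for any $\delta>0$.

The main difficulty is that occasional long steps can accelerate gradient descent (Agarwal et al., 2021), and a network might generate such steps by letting $|a_t|$ fluctuate. Lemma 3 rules this out. It shows that an accelerated run must have $|a_t|\to\infty$, so the run is strongly unstable at *every* late step. We then show that such runs converge with probability zero. The proof is in Appendix D.

## 5 Conclusion

On power-law tasks of positive difficulty, depth improves the exponent of gradient flow for every $p\ge2$. It improves the exponent of stable gradient descent exactly when $p>2$. For $p=2$, the gain of the flow is also out of reach of arbitrary constant steps in the three settings of Theorem 2.

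Our results concern exponents for one output and noiseless labels. They do not exclude constant-factor gains from imbalance, or gains from designed long-step schedules. Two questions remain open. For full-batch descent on deep unbalanced networks, our $p=2$ bound still assumes $\eta\Lambda_t\le t^{o(1)}$. When $\nu<2+2\alpha$, we attain the optimal exponent with decaying steps, and we do not know whether a constant step attains it.

## A Proofs of Lemmas 1 and 2

**Derivatives of the loss.** Let $R=\langle w-w^*,x\rangle$. The moment condition gives $\|R\|_{L^2}\asymp e(w)$. We have
$$\langle\nabla f,z\rangle=\mathbb E\,|R|^{p-2}R\,\langle z,x\rangle,\qquad\nabla^2f[z,z]=(p-1)\,\mathbb E\,|R|^{p-2}\langle z,x\rangle^2.$$
Both upper bounds follow from Hölder's inequality.

The lower bound on the Hessian is clear for $p=2$. For $p>2$, the Paley–Zygmund inequality gives $\mathbb P(|R|\ge\|R\|_{L^2}/2)\ge c$, uniformly in $w$. Choose $m$ and $\delta>0$ such that $\mathbb P(x\ne0,\ \sum_{i\le m}x_i^2<\delta)\le c/2$. Since $R=0$ when $x=0$, we obtain $\sum_{i\le m}\nabla^2f[\phi_i,\phi_i]\gtrsim e(w)^{p-2}$.

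**Lemma 1(a).** The upper bound in (2) extends to all $\lambda>0$. Let $\bar w$ keep the coordinates of $w^*$ with $h_i>\lambda$, where $\lambda=c\,\epsilon^{2+2\alpha}$. For small $c$ we have $e(\bar w)\le\epsilon$. Summing over dyadic ranges of $h_i$ gives
$$\|\bar w\|^2\lesssim\sum_{j\ge0}(2^j\lambda)^{\frac1{1+\alpha}-1}\lesssim\epsilon^{-2\alpha}.$$

**Lemma 1(b).** Let $\lambda=\epsilon^{2+2\alpha}$, and let $\mu\asymp\epsilon^2$ be the sum in (2). Set $(z_\epsilon)_i=h_iw_i^*/\mu$ if $h_i\le\lambda$, and $(z_\epsilon)_i=0$ otherwise. Then
$$\|z_\epsilon\|^2\le\lambda/\mu,\qquad\|z_\epsilon\|_H^2\le\lambda^2/\mu,\qquad\langle z_\epsilon,w^*\rangle=1.$$
By Cauchy–Schwarz, $|\langle z_\epsilon,w-w^*\rangle|\le\|w-w^*\|_H/\sqrt\mu\le e(w)/\sqrt\mu$.

**Lemma 1(c).** If $e(w)\le c_0\epsilon$, then $\langle z_\epsilon,w\rangle\ge1/2$, so $\|w\|\gtrsim\epsilon^{-\alpha}$. This excludes $e(w)=0$ and proves the claim when $e(w)\le c_0$. Otherwise, use $0<e(0)-e_0\le e(0)-e(w)\lesssim\|w\|$.

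**Lemma 2.** Let $M=\max_l\|W_l\|_F$. Taking traces of the $\mathcal Q_l$ gives $\|W_l\|_F^2=|W_N|^2+O(1)$. In the identity
$$\|w\|^2=W_N^T\cdots W_1^TW_1\cdots W_N,$$
replace $W_l^TW_l$ by $W_{l+1}W_{l+1}^T$ for $l=1,\dots,N-1$ in turn. Each replacement changes the value by $O(M^{2N-2})$, so $\|w\|^2=|W_N|^{2N}+O(M^{2N-2})$. Hence $M^{2N}\lesssim1+\|w\|^2\lesssim\|w\|^2$, which gives the upper bounds. The lower bounds follow from $\|w\|\le\prod_l\|W_l\|_F$ and $\|w\|\le\|W_1\|_F|a|$. ∎

## B Rate of Convergence of Gradient Descent and Gradient Flow

We prove Theorem 1 by induction. Suppose that, for all $j<t$,
$$f_j-f_{j+1}\ge\tfrac12\eta_j\|\nabla\mathcal L(\theta_j)\|^2\qquad\text{and}\qquad e_{j+1}\ge e_j/2. \tag{8}$$
Steps 1–4 derive the rate at time $t$, with constants independent of $t$ and of $\eta_*\le1$. Step 5 proves (8) for $j=t$. Step 1 follows Ji & Telgarsky (2019), and the comparison in Step 2 is in the spirit of Ji et al. (2020). Put $\sigma_j=\|W_1(j)\|_F$.

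**Step 1: the imbalance stays bounded.** The first-order terms in the update of $\mathcal Q_l$ cancel, so
$$\|\mathcal Q_l(j+1)-\mathcal Q_l(j)\|\le\eta_j^2\|\nabla\mathcal L(\theta_j)\|^2\le2(f_j-f_{j+1}).$$
The sum over $j$ is at most $2f_0$. Lemmas 1(c) and 2 then give, for $j\le t$,
$$\sigma_j\asymp\|w_j\|^{1/N}\gtrsim e_j^{-\alpha/N},\qquad|a_j|\gtrsim e_j^{-\alpha(1-1/N)}. \tag{9}$$

**Step 2: the norm is no larger than necessary.** Take $\bar w$ from Lemma 1(a) with $\epsilon=e_j/2$. Convexity gives
$$\langle g_j,w_j-\bar w\rangle\ge f_j-f(\bar w)\ge f_j/2. \tag{10}$$
Therefore
$$-2\langle g_j,w_j\rangle\le2\|g_j\|\|\bar w\|-f_j\le\|g_j\|^2\|\bar w\|^2/f_j.$$
By (8), $\eta_j|a_j|^2\|g_j\|^2\le2(f_j-f_{j+1})$. Combining these bounds with (9),
$$\sigma_{j+1}^2-\sigma_j^2=-2\eta_j\langle g_j,w_j\rangle+\eta_j^2|a_j|^2\|g_j\|^2\lesssim f_j^{-\nu/p}(f_j-f_{j+1}).$$
The sum of the right side over $j<t$ is at most $\int_{f_t}^{f_0}s^{-\nu/p}\,ds\lesssim e_t^{-2\alpha/N}$. The same holds at earlier times, so
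$$\sigma_j\asymp e_j^{-\alpha/N},\qquad\|w_j\|\asymp e_j^{-\alpha}\qquad(j\le t). \tag{11}$$

**Step 3: upper bound on the error.** By (10) and (11), $\|g_j\|\gtrsim e_j^{p+\alpha}$. Then (8) and (9) give $f_j-f_{j+1}\gtrsim\eta_jf_j^{1+\nu/p}$. Convexity of $s\mapsto s^{-\nu/p}$ yields $f_{j+1}^{-\nu/p}-f_j^{-\nu/p}\gtrsim\eta_j$. Hence $e_t\lesssim(1+\tau_t)^{-1/\nu}$.

**Step 4: lower bound on the error.** Fix a large constant $K$, and let $j$ be the first index with $e_j\le Ke_t$. If $j=0$, then $e_t\gtrsim1$. Otherwise $e_j\ge Ke_t/2$ by (8), and (11) gives $\sigma_j\le\sigma_t/2$. By Cauchy–Schwarz and (8),
$$e_t^{-2\alpha/N}\lesssim\|\theta_t-\theta_j\|^2\le2\tau_tf_j\lesssim\tau_te_t^p.$$
In both cases $e_t\gtrsim(1+\tau_t)^{-1/\nu}$.

**Step 5: closing the induction.** Let $s=\eta_t\sigma_t^{2N-2}e_t^{p-2}$. By (11), Step 4 and (6),
$$s\asymp\eta_te_t^{\nu-(2+2\alpha)}\lesssim\eta_te_t^{\nu-\chi}\lesssim\eta_*.$$
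The step has length $\lesssim\eta_t\sigma_t^{N-1}e_t^{p-1}=s\,e_t\,\sigma_t^{1-N}$. Along the segment from $\theta_t$ to $\theta_{t+1}$, all layers therefore remain $O(\sigma_t)$, and $w$ moves by $O(se_t)$. For small $\eta_*$, the error stays in $[e_t/2,2e_t]$ on this segment, and there
$$\eta_t\|\nabla^2\mathcal L\|\lesssim\eta_t\big(\sigma_t^{2N-2}e_t^{p-2}+\sigma_t^{N-2}e_t^{p-1}\big)\lesssim s.$$
Choose $\eta_*$ so that the left side is at most $1$. Taylor's formula then gives (8) for $j=t$, and also $\eta_t\Lambda_t\le1$.

For the steps stated in the theorem, the increments of $(1+\tau_t)^{\chi/\nu}$ are $\asymp\eta$. Thus $(1+\tau_t)^{\chi/\nu}\asymp1+\eta t$, which completes the proof of Theorem 1.

**Proposition 1.** The flow exists for all time, because $\nabla\mathcal L$ is Lipschitz on bounded sets and $\|\theta(\tau)-\theta(0)\|^2\le\tau f_0$. For fixed $\tau$ and large $T$, the constant steps $\tau/T$ satisfy (6). The Euler iterate $\theta_T$ converges to $\theta(\tau)$ as $T\to\infty$, and the constants in Theorem 1 do not depend on the steps. ∎

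## C Lower Bounds for Gradient Descent

**Lemma 3.** Let $z=z_\epsilon$ and $b_t=W_1(t)^Tz$. Then $\langle a_t,b_t\rangle=\langle z,w_t\rangle$ and $b_{t+1}=b_t-\eta_t\langle z,g_t\rangle a_t$. Hence
$$|b_{t+1}|^2-|b_t|^2=-2\eta_t\langle z,g_t\rangle\langle z,w_t\rangle+\eta_t^2|a_t|^2\langle z,g_t\rangle^2. \tag{12}$$
In the first term, Lemma 1 gives $|\langle z,g_t\rangle|\lesssim\epsilon^{1+2\alpha}e_t^{p-1}$ and $|\langle z,w_t\rangle|\lesssim1+e_t/\epsilon$. In the second, use $|\langle z,g_t\rangle|\lesssim\epsilon^\alpha\|g_t\|$. Since $|b_0|\lesssim\epsilon^\alpha$, summing (12) bounds $|b_T|^2$ by the right side of (7). Finally, $|a_T||b_T|\ge\langle z,w_T\rangle\ge1/2$. ∎

**Proposition 2.** In each part, take $0<\gamma<\gamma_*$, so that $e_t\lesssim t^{-\gamma}$.

(i) It suffices to consider $\gamma<1/p$. Here $a_t=1$ and $\|g_t\|^2\lesssim e_t^p$. With $\epsilon\asymp T^{-\gamma}$, (7) gives $1\lesssim T^{1-(p+2\alpha)\gamma}$.

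(ii) By Cauchy–Schwarz and (5), $\|\theta_{2T}-\theta_T\|^2\lesssim T^{1-\vartheta-p\gamma}$. Along powers of two, it follows that $\|\theta_T\|^2\le T^{(1-\vartheta-p\gamma)_++o(1)}$. Lemma 1(c) gives $\|\theta_T\|^N\ge\|w_T\|\gtrsim T^{\alpha\gamma}$. Hence $\gamma\nu\le1-\vartheta$.

(iii) Suppose $\gamma_*>1/(2+2\alpha)$. We can choose $\gamma>1/(2+2\alpha)$ with $\vartheta+p\gamma<1$. The block of $\nabla^2\mathcal L$ belonging to $W_1$ is $\nabla^2f\otimes aa^T$. By Lemma 1,
$$\eta_t|a_t|^2e_t^{p-2}\lesssim\eta_t\Lambda_t\le t^{o(1)}.$$
Take $\epsilon=e_T/c_0$ in (7). The bracket is at most $T^{1-\vartheta-p\gamma+o(1)}$, and the left side is at least $T^{-\vartheta-o(1)}e_T^{p-2}$. Since $p<2+2\alpha$, we obtain
$$1\le e_T^{2+2\alpha-p}\,T^{1-p\gamma+o(1)}\le T^{1-(2+2\alpha)\gamma+o(1)},$$
a contradiction. ∎

**Corollary 1.** Part (ii) gives $\gamma_*\le1/\nu$. If $\vartheta\ge1-p/(2+2\alpha)$, it also gives $\gamma_*\le1/(2+2\alpha)$, because $p<\nu$. For smaller $\vartheta$, part (iii) gives that bound. Theorem 1 attains $1/\chi$. By part (i) and Theorem 1, the best one-layer exponent is $1/(p+2\alpha)$. For $N\ge2$, we have $\chi<p+2\alpha$ if and only if $p>2$. ∎

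## D Proof of Theorem 2

The case $N=1$ of (b) is Proposition 2(i), so assume $N\ge2$ there. Fix a rational $\gamma$ with $1/(2+2\alpha)<\gamma<1/2$. It suffices to show that the event
$$E=\{e_t\le t^{-\gamma}\text{ for all large }t\}$$
has probability zero. In each case we first show that, on $E$,
$$|a_t|\,\|g_t\|\le t^{-\gamma+o(1)}. \tag{13}$$
Lemma 3 with $\epsilon_T=T^{-\gamma}\log T$ then gives
$$|a_T|^{-2}\le T^{1-(2+2\alpha)\gamma+o(1)}\longrightarrow0. \tag{14}$$

### D.1 Stochastic gradient descent

We use the inequality of Carbery & Wright (2001): a nonzero polynomial $P$ of degree at most $d$ in standard Gaussian variables satisfies $\mathbb P(|P|\le\delta\|P\|_{L^2})\le Cd\,\delta^{1/d}$, with $C$ absolute.

**One step.** Condition on the past $\mathcal F_t$, and let $P=\langle\phi_1,w_{t+1}-w^*\rangle$. Then $|P|\le e_{t+1}/\sqrt{h_1}$. This $P$ is a polynomial of degree at most $N$ in $\langle\phi_1,\hat g_t\rangle$ and $W_1^T\hat g_t$. These are quadratic forms in the jointly Gaussian variables
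$$\langle\phi_1,x^{(j)}\rangle,\qquad W_1^Tx^{(j)},\qquad\langle w_t-w^*,x^{(j)}\rangle.$$
So $P$ is a polynomial of degree at most $2N$ in $B(k+2)$ standard Gaussians. Its homogeneous part of degree two is $P_2=-\eta\langle K\phi_1,\hat g_t\rangle$, where
$$K=\sum_{l=1}^N|W_{l+1}\cdots W_N|^2\,(W_1\cdots W_{l-1})(W_1\cdots W_{l-1})^T\succeq|a_t|^2I.$$
Taking this part is a linear map on a fixed finite-dimensional space, so $\|P\|_{L^2}\gtrsim\|P_2\|_{L^2}$. The variance of a product of two centered jointly Gaussian variables is at least the product of their variances. Thus
$$\|P_2\|_{L^2}\ge\eta B^{-1/2}e_t\|K\phi_1\|_H\gtrsim|a_t|^2e_t.$$
We conclude that, with a deterministic constant $C$,
$$\mathbb P\big(e_{t+1}\le\delta|a_t|^2e_t\ \big|\ \mathcal F_t\big)\le C\delta^{1/(2N)}. \tag{15}$$

**Proof of (13) and (14).** Choose $\delta$ so that the right side of (15) is $1/2$. Suppose $\delta|a_t|^2e_t>t^{-\gamma}$ infinitely often. By Lévy's conditional Borel–Cantelli lemma, $e_{t+1}>t^{-\gamma}$ then occurs infinitely often, almost surely. So on $E$ we have $|a_t|^2e_t\lesssim t^{-\gamma}$, and hence $|a_t|e_t\lesssim t^{-\gamma}$.

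Gaussian tail bounds and Borel–Cantelli give, almost surely for all large $T$,
$$\|\hat g_T\|\le(\log T)^2e_T,\qquad|\langle z_{\epsilon_T},\hat g_t\rangle|\le(\log T)^2\|z_{\epsilon_T}\|_H\,e_t\quad(t<T).$$
The first bound gives (13) for $\hat g_t$. By the second, the proof of Lemma 3 applies to $\hat g_t$ with an extra factor $(\log T)^2$. So (14) holds almost surely on $E$.

**Contradiction.** By (15), the variables $Y_t=\log^+(|a_t|^2e_t/e_{t+1})$ have uniformly bounded conditional second moments. The martingale strong law gives $\sum_{t<T}Y_t=O(T)$ almost surely. Now
$$\log e_{t+1}-\log e_t\ge\log|a_t|^2-Y_t.$$
With (14), this forces $e_T\to\infty$. Hence $\mathbb P(E)=0$.

### D.2 Gradient descent with balanced initialization

Let $n=N-1$. Gradient descent preserves the rank-one form in Definition 3, although not the equality $u=\|v\|$. It acts by the polynomial map
$$F(v,u)=\big(v-\eta u^ng,\ \ u-\eta u^{n-1}\langle v,g\rangle\big),\qquad g=H(u^nv-w^*).$$
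Put $\rho=H^{1/2}w$ and $r=H^{1/2}(w-w^*)$, so that $\|r\|=e$. For $u\ne0$, one step reads
$$u^+=(1+\delta)u,\qquad\rho^+=(1+\delta)^n(\rho-sHr), \tag{16}$$
where $s=\eta u^{2n}=\eta|a|^2$ and $\delta=-\eta u^{-2}\langle\rho,r\rangle$.

**Proof of (13).** Work on $E$. If $|u_t|\le1$, then $|a_t|\|g_t\|\lesssim e_t$. Otherwise $\delta_t=O(e_t)$, and (16) gives
$$s_t\|Hr_t\|\lesssim e_t+e_{t+1}. \tag{17}$$
Then $\eta|a_t|^2\|g_t\|^2=s_t\langle r_t,Hr_t\rangle\lesssim t^{-2\gamma}$. So (14) holds, and $|u_t|\to\infty$ on $E$.

The rest adapts the avoidance of unstable fixed points (Lee et al., 2016) to orbits that escape to infinity. Let $\mathcal D$ be the countable dense set of nonzero, finitely supported rational sequences. For $d\in\mathcal D$, the conditional law of $v_0$ on lines parallel to $d$ has a density, and almost every such line avoids the origin.

**The Jacobians are almost surely invertible.** The operator $DF-I$ is trace class. The Fredholm determinant $\det DF(v_t,u_t)$ is therefore real analytic in $v_0\in\mathcal H\setminus\{0\}$. We check that it is not identically zero.

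The origin is fixed by $F$, and $DF(0)$ is invertible unless $N=2$ and $\eta\|Hw^*\|=1$. Outside that case, any small $v_0$ works. In that case, let $q=Hw^*/\|Hw^*\|$ and $v_0=\lambda q$ with $\lambda>0$ small. Then $(v_t,u_t)=2^t\lambda(q,1)+O(\lambda^3)$. The zero eigenvalue of $DF(0)$ is simple, with eigenvector $(-q,1)$. At $(v_t,u_t)$ it becomes $\eta4^t\lambda^2\|q\|_H^2+O(\lambda^4)\ne0$.

So the determinant is nonzero on an open set. Every $v_0$ is joined to that set by a line with direction in $\mathcal D$. If the line avoids the origin, the zeros on it are isolated. By Fubini's theorem, the determinant is almost surely nonzero for all $t$.

**On $E$, some derivative grows faster than every exponential.** Let $J_t$ be the Jacobian of (16) in the variables $(\rho,\log|u|)$. On $E$, both $\delta_t$ and its differential tend to zero, and $s_tHr_t\to0$ by (17). Differentiating (16) gives
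$$J_t=-s_t\big(H\oplus0+o(1)\big)$$
in operator norm.

Choose $m\ge2$ with $h_m>h_{m+1}$, and let $\Pi$ project onto the first $m$ coordinates of $\rho$. For all $t$ beyond some $T$, the operator $J_t$ maps the open cone
$$\mathcal C=\{\xi:\|\Pi\xi\|>\|(I-\Pi)\xi\|\}$$
into itself, and $\|\Pi J_t\xi\|\ge\frac12s_th_m\|\Pi\xi\|$ on $\mathcal C$.

The tangent space of $\{u=\|v\|\}$ has codimension one, and so does its image under the invertible map $DF^T$. This image therefore contains a nonzero combination of $(\phi_1,0)$ and $(\phi_2,0)$. In the new variables, that vector lies in $\mathcal C$. Since $\mathcal C$ is open, some perturbation $d\in\mathcal D$ of $v_0$ is also mapped into $\mathcal C$. As $s_t\to\infty$, the quantity $\max_{i\le m}|\partial_dw_{t,i}|$ grows faster than every exponential, while each coordinate $w_{t,i}$ stays bounded.

**Such growth has probability zero.** Fix $d$, $i$ and a line $v_0+\lambda d$ that avoids the origin. Let $\varphi_t(\lambda)$ be the value of $w_{t,i}$ along this line. It is a polynomial of degree at most $D_t=N(2N-1)^t$ in $\lambda$ and $\sqrt{Q(\lambda)}$, where $Q(\lambda)=\|v_0+\lambda d\|^2$ is not a perfect square.

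Write $\varphi_t=A_1+A_2\sqrt Q$ with polynomials $A_1,A_2$. The equation $\varphi_t=c$ implies $(A_1-c)^2=A_2^2Q$. So $\varphi_t$ is either constant or takes each value at most $2D_t$ times. The area formula gives
$$\int_{\{|\varphi_t|\le t\}}|\varphi_t'|\,d\lambda\le4tD_t.$$
The set $\{|\varphi_t|\le t,\ |\varphi_t'|\ge t^3D_t\}$ thus has Lebesgue measure at most $4/t^2$. By Borel–Cantelli, almost every $\lambda$ lies in only finitely many of these sets. Fubini's theorem and a countable union over $(d,i)$ give $\mathbb P(E)=0$.

### D.3 Gradient descent on two imbalanced layers

For $N=2$, one step gives
$$w_{t+1}-w_t=-\eta\big(|a_t|^2I+W_1W_1^T\big)g_t+\eta^2\langle w_t,g_t\rangle g_t.$$
Taking the inner product with $g_t$ yields $\eta|a_t|^2\|g_t\|^2\lesssim e_t(e_t+e_{t+1})$ on $E$. So (13) and (14) hold there. Summing the updates of $W_1$ and using (13) also gives $\|W_1(T)\|=O(T)$.

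Let $h$ be an eigenvalue of multiplicity greater than $k$. Let $\Phi$ have $k$ orthonormal columns in its eigenspace, all orthogonal to $w^*$. The $k\times k$ matrix $A_t=\Phi^TW_1(t)$ satisfies $A_{t+1}=A_t(I-\eta h\,a_ta_t^T)$, so
$$\det A_T=\det A_0\prod_{t<T}\big(1-\eta h|a_t|^2\big).$$
Almost surely $\det A_0\ne0$. Each factor of the product is a polynomial in the initialization that equals $1$ at the origin, so it is also almost surely nonzero. By (14), $|\det A_T|$ then grows faster than every exponential on $E$. This contradicts $\|W_1(T)\|=O(T)$, and hence $\mathbb P(E)=0$. ∎
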